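# Galerkin Bases for the Best Approximate Solution of an Operator Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the convergence of discretizations to the best approximate solution $A^+b$ of an equation $Ax=b$ in Banach spaces, where $A$ is bounded and has complemented null space and range. For pointwise consistent schemes whose projections tend strongly to the identity, the sufficient conditions of Wolkowicz and Zlobec are replaced by two conditions. These are necessary and sufficient for convergence, for every $b$, under a suitable choice of the discrete complements. We then prove that in the real or complex spaces $\ell_p$ $(1\le p<\infty)$, $c_0$, $L_1[0,1]$ and $C(\Omega)$, $\Omega$ compact metric, every such operator meets both conditions for Galerkin's method in some Schauder basis, which depends on the operator. No splitting, compactness or index assumption is needed. If $A$ is invertible, the basis can be chosen so that the Galerkin matrices of large order are invertible and the ordinary Galerkin method converges.

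## 1. Introduction

Let $A$ be a bounded linear operator between Banach spaces whose null space and range are closed and complemented. The equation

$$Ax=b \tag{1}$$

may have no solution or many. Once the complements are fixed, however, it has a unique best approximate solution $x^*=A^+b$. To calculate $x^*$, one replaces (1) by simpler equations

$$A_nx=b_n \tag{2}$$

and takes their best approximate solutions. These need not converge, because generalized inversion is discontinuous.

Wolkowicz and Zlobec [23, Theorem 5] extended Kantorovich's theory to this setting and proved convergence under eleven conditions, together with several bounds and limit relations. Their conditions rest on a splitting $A=M+N$ in which $M^+$ respects the approximating subspaces. For Galerkin's method they take $N$ compact and require a basis whose initial spans are invariant under $M^+$. This leaves two problems:

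(i) Find conditions for convergence that are necessary as well as sufficient.

(ii) Decide which operators admit a basis in which Galerkin's method converges.

For invertible operators, problem (i) is answered by the classical equivalence of stability and convergence, e.g. Gohberg and Feldman [11]. For Moore–Penrose inverses in Hilbert spaces, criteria based on uniform boundedness are given by Izumino [14], Hagen, Roch and Silbermann [12], N. Du [8], and S. Du and N. Du [9]. Heinig and Hellinger [13] treat Toeplitz operators. In Banach spaces, Moore and Nashed [18] work with collectively compact approximations.

The closest work on problem (ii) known to us is that of Arendt, Chalendar and Eymard [3]. They show that a well-posed problem in a separable reflexive space has a convergent Petrov–Galerkin scheme if, and only if, the space has a finite dimensional decomposition. Their test spaces are chosen separately from the trial spaces, whereas in problem (ii) the test functionals must be the coefficient functionals of the trial basis. Brown [5] selects good sections for quasidiagonal operators on Hilbert space, and Lindner [17] restores stability by using subsequences or rectangular sections.

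Section 2 fixes the notation. In Section 3 we solve problem (i) for pointwise consistent schemes whose projections tend strongly to the identity, allowing the discrete complements to be chosen (Theorem 1). This assumption on the projections is not made in [23], but it holds for Galerkin's method in every basis of the space. Sections 4 and 5 contain two constructions of bases.

The principal result is Theorem 4 in Section 6. It solves problem (ii) in $\ell_p$, $c_0$, $L_1[0,1]$ and $C(\Omega)$: *every* operator that has a bounded generalized inverse admits such a basis, and

$$\|x^*-A_n^+P_nb\|\le c\,[\operatorname{dist}(x^*,V_n)+\operatorname{dist}(Ax^*,V_n)].$$

Here $P_n$ is the $n$th partial sum projection and $V_n$ is its range. Up to isomorphism, these spaces include $\ell_1$, $L_2$ and $C[0,1]$, the infinite dimensional spaces in the examples of [23].

Theorem 4 is an existence theorem. The basis is built from $A$ and $A^+$, and in Hilbert space it need not be orthonormal. For $L_p[0,1]$ with $p\ne1,2$ we prove the theorem only under an additional hypothesis on $A$.

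## 2. Generalized Inverses and Galerkin Bases

Throughout, $X$ and $Y$ are real or complex Banach spaces, $l_b(X,Y)$ is the space of bounded linear operators from $X$ into $Y$, and $l_b(X)=l_b(X,X)$. The range and null space of $A$ are $R(A)$ and $N(A)$.

We call $A\in l_b(X,Y)$ *regular* if there are decompositions into closed subspaces

$$X=N(A)\oplus N(A)^c,\qquad Y=R(A)\oplus R(A)^c.$$

The *generalized inverse* $A^+$ inverts $A|_{N(A)^c}$ on $R(A)$ and vanishes on $R(A)^c$. We fix the complements and write

$$G=A^+,\qquad E=GA,\qquad F=AG,\qquad x^*=Gb.$$

Thus $E$ and $F$ project onto $N(A)^c$ and $R(A)$. Conversely, a bounded $U$ with $AUA=A$ and $UAU=U$ is the generalized inverse relative to the complements $R(U)$ and $N(U)$.

For projections, $P\le P'$ means $PP'=P'P=P$. Equivalently, $R(P)\subset R(P')$ and $N(P')\subset N(P)$. "Basis" means Schauder basis. We use the standard criterion that uniformly bounded projections $P_1\le P_2\le\cdots$, with $\operatorname{rank}P_n=n$ and with dense union of ranges, are the partial sum projections of a basis.

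Given $A\in l_b(X)$ and a basis with partial sum projections $P_n$, Galerkin's equations are

$$A_nx=P_nb,\qquad A_n=P_nA|_{V_n},\qquad V_n=R(P_n). \tag{3}$$

The matrix of $A_n$ is the leading $n\times n$ section of the matrix of $A$.

We call the basis a *Galerkin basis* for $A$ if, for all large $n$, there are uniformly bounded $B_n,F_n\in l_b(V_n)$ such that

$$A_nB_nA_n=A_n,\qquad F_n\text{ is a projection onto }R(A_n),\qquad F_nP_n(I-F)=0. \tag{4}$$

Corollary 2 below shows that Galerkin's method converges in such a basis. An arbitrary basis will not do, even for very simple operators.

*Example 1.* In $\ell_2$ with the unit vector basis, let $Ax=x-(x,\varphi)\varphi$, where $\|\varphi\|=1$ and $\varphi$ has infinitely many nonzero coordinates. Take $b=\varphi$. Every $A_n$ is invertible, and the solutions $P_n\varphi/(1-\|P_n\varphi\|^2)$ of (3) are unbounded.

## 3. Conditions for the Convergence of Best Approximate Solutions

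In this section $A\in l_b(X,Y)$ is regular, $P_n\in l_b(X)$ and $Q_n\in l_b(Y)$ are projections, and $A_n\in l_b(P_nX,Q_nY)$. We assume that

$$P_n\to I,\qquad Q_n\to I,\qquad A_nP_n\to A\qquad\text{strongly}. \tag{5}$$

All three sequences are then uniformly bounded. Consider the following conditions, for large $n$:

(C1) There are uniformly bounded $B_n\in l_b(Q_nY,P_nX)$ with $A_nB_nA_n=A_n$.

(C2) There are $D_n\in l_b(Y)$ such that $D_n\to I-F$ strongly and $\|D_nA_n\|\to0$.

**THEOREM 1.** (*Characterization of convergence.*) *Assume* (5). *The operators $A_n$ have, for large $n$, generalized inverses with $A_n^+Q_nb\to A^+b$ for every $b\in Y$ if, and only if,* (C1) *and* (C2) *hold.*

*In that case there are uniformly bounded projections $F_n$ of $Q_nY$ onto $R(A_n)$ with $F_nQ_n(I-F)\to0$ strongly. Given* (C1) *and any such projections, one may take*

$$A_n^+=[P_nG+B_n(I-A_nP_nG)]F_n. \tag{6}$$

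*Then, with $c$ independent of $n$ and $b$,*

$$\|x^*-A_n^+Q_nb\|\le\|x^*-P_nx^*\|+c\,\big(\|A_nP_nx^*-Ax^*\|+\|F_nQ_n(I-F)b\|\big). \tag{7}$$

*Proof.* Suppose $A_n^+Q_n\to G$ strongly. The Banach–Steinhaus theorem gives (C1) with $B_n=A_n^+$. The operators $D_n=(I-A_nA_n^+)Q_n$ tend strongly to $I-F$ and satisfy $D_nA_n=0$, which gives (C2).

Conversely, assume (C1) and (C2). The operator $A_nB_n$ is a projection onto $R(A_n)$. Define $F_n'=A_nB_n(I-Q_nD_n)$ on $Q_nY$. For $y\in R(A_n)$ we have $y=A_nB_ny$, and hence

$$\|F_n'y-y\|=\|A_nB_nQ_n(D_nA_n)B_ny\|\le c\,\|D_nA_n\|\,\|y\|.$$

For large $n$, therefore, $F_n=(F_n'|_{R(A_n)})^{-1}F_n'$ is a projection onto $R(A_n)$, bounded uniformly in $n$. Also $(I-Q_nD_n)Q_n(I-F)\to F(I-F)=0$ strongly, so $F_nQ_n(I-F)\to0$ strongly.

Let $U$ denote the right side of (6). From $A_nB_nA_n=A_n$ we get $A_nU=F_n$. Thus $A_nUA_n=A_n$ and $UA_nU=U$, so $U$ is a generalized inverse of $A_n$.

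Put $y=Ax^*=Fb$, $w=A_nP_nx^*$ and $\hat y=F_nQ_nb$. Since $F_nQ_nw=w$,

$$\hat y-w=F_nQ_n(y-w)+F_nQ_n(I-F)b.$$

Hence $\|\hat y-w\|$ and $\|\hat y-y\|$ are bounded by a multiple of the expression in parentheses in (7). Finally, $Gy=x^*$ gives

$$UQ_nb-P_nx^*=P_nG(\hat y-y)+B_n[\hat y-w-A_nP_nG(\hat y-y)].$$

This proves (7), whose right side tends to zero. □

**COROLLARY 1.** *Assume* (5). *Suppose that each $Q_n$ has finite rank and that $\|fA_n\|\to0$ for every $f\in Y^*$ vanishing on $R(A)$. Then* (C1) *alone is necessary and sufficient in Theorem 1. This applies to Galerkin's method in any basis of a reflexive space.*

*Proof.* For fixed $m$, the finite rank operator $Q_m(I-F)$ vanishes on $R(A)$, so $\|Q_m(I-F)A_n\|\to0$. Take $D_n=Q_{m(n)}(I-F)$ with $m(n)\to\infty$ slowly enough.

A basis of a reflexive space is shrinking [1], that is, $\|fP_n-f\|\to0$ for all $f\in X^*$. Hence $\|fP_nA\|\to0$ when $fA=0$. □

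*Example 2.* In general (C2) cannot be omitted. In $\ell_1$ let $Ax=(-\sum_ix_i,x_1,x_2,\dots)$. Its sections in the unit vector basis $(e_i)$ have inverses of norm at most $2$. But $A_n^{-1}e_1=-e_n$ does not converge.

**COROLLARY 2.** *In a Galerkin basis for $A$, the generalized inverses* (6) *satisfy, for large $n$ and every $b$,*

$$\|x^*-A_n^+P_nb\|\le c\,[\operatorname{dist}(x^*,V_n)+\operatorname{dist}(Ax^*,V_n)], \tag{8}$$

*with $c$ independent of $n$ and $b$.*

*Proof.* The last term in (7) vanishes by (4), and

$$A_nP_nx^*-Ax^*=P_nA(P_n-I)x^*+(P_n-I)Ax^*.$$

Now use $\|x-P_nx\|\le(1+\|P_n\|)\operatorname{dist}(x,V_n)$. □

In uniformly convex spaces one can avoid choosing complements by using the "$X,Y$-best approximate" solutions of [23, Remark 1].

**PROPOSITION 1.** *Let $X$ be uniformly convex, let $A\in l_b(X)$ be regular, and let the operators* (3) *satisfy* (C1). *Let $\hat x$ be the minimizer of $\|Ax-b\|$ of least norm, and let $\hat x_n\in V_n$ be the minimizer of $\|A_nx-P_nb\|$ of least norm. Then $\hat x_n\to\hat x$.*

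*Proof.* Put $y_n=A_n\hat x_n$. Comparison with $P_n\hat x$ gives

$$\limsup\|P_nb-y_n\|\le\|b-A\hat x\|.$$

Thus $(y_n)$ is bounded. So is $(\hat x_n)$, because $\|\hat x_n\|\le\|B_ny_n\|$.

Consider a subsequence along which $\hat x_n\to z$ weakly. The basis is shrinking, so $y_n\to Az$ weakly. Weak lower semicontinuity and uniqueness of nearest points give $Az=A\hat x$. Uniform convexity then gives $y_n\to A\hat x$ in norm.

The vectors $P_n\hat x+B_n(y_n-A_nP_n\hat x)$ solve $A_nx=y_n$ and tend to $\hat x$. Hence $\limsup\|\hat x_n\|\le\|\hat x\|$. It follows that $z=\hat x$ and that the subsequence converges in norm. By reflexivity, the whole sequence converges. □

## 4. Construction of a Galerkin Basis

Let $(e_i)$ be an auxiliary basis of $X$, with coefficient functionals $e_i^*$. For a finite set $J$ of indices, let $S_J$ be the coordinate projection onto $X_J=\operatorname{span}\{e_i:i\in J\}$. For $J=[1,s]$ we write $S_s$ and $X_s$.

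An interval $\Delta=[k+1,k+s]$ is a *$\kappa$-copy* of $[1,s]$ if the map

$$\theta_\Delta:X_s\to X_\Delta,\qquad \theta_\Delta e_i=e_{k+i},$$

and its inverse have norms at most $\kappa$. We shall use distant copies as auxiliary coordinates. The idea of producing a basis by adding auxiliary finite dimensional blocks goes back to Pełczyński [21] and to Johnson, Rosenthal and Zippin [15].

**THEOREM 2.** (*Existence of a Galerkin basis.*) *Let $A\in l_b(X)$ be regular. Suppose there are a basis $(e_i)$, a set $\Lambda$ of indices and a constant $\kappa$ such that:*

(H1) *each $e_i$ lies in $R(A)$ or in $R(A)^c$;*

(H2) *$e_l^*(Ae_i)=0$ for all $i,l\in\Lambda$;*

(H3) *for every $s$, the set $\Lambda$ contains $\kappa$-copies of $[1,s]$ arbitrarily far out.*

*Then $A$ has a Galerkin basis.*

*Proof.* Enlarge $\kappa\ge1$ so that $\|G\|\le\kappa$ and $\|S_J\|\le\kappa$ whenever $J$ is a union of at most three intervals. All constants below, including those in $O(\cdot)$, depend only on $\kappa$. By (H1), $F$ commutes with every $S_J$. In particular, $S_JA$ has its range in $FX_J$.

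*Step 1. Good pairs.* Let $J$ be a union of at most three finite intervals, and let $V$ be a subspace of dimension $|J|$. Call $(J,V)$ *$c$-good* if:

(a) $\|v\|\le c\|S_Jv\|$ for $v\in V$;

(b) for some $J^\circ\subset J$ that is a union of at most two intervals, $S_JA$ maps $V$ onto $FX_{J^\circ}$ and has a right inverse $T:FX_{J^\circ}\to V$ with $\|T\|\le c$.

Call the pair a *stage* if the following hold:

- $J=[1,s]\cup\Delta$, where $\Delta\subset\Lambda$ is an interval beyond $s$;
- the pair is $6\kappa^4$-good with $J^\circ=[1,s]$;
- $e_l^*A$ vanishes on $V$ for all $l\in\Lambda$, with finitely many exceptions.

The empty pair, with $s=0$, is a stage. We shall join any stage to a larger one through $c$-good pairs, adding one index and one dimension at a time. The constant $6\kappa^4$ is restored at each stage, so $c$ does not grow.

*Step 2. The extension.* Let $(J,V)$ be a stage and let $\delta>0$ be small. Choose $s'$ beyond $J$ such that $\|v-S_{s'}v\|\le\delta\|v\|$ on $V$. Choose $t\ge s'$ such that

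$$\Psi=I-E+GS_tA$$

satisfies $\|\Psi w-w\|\le\delta\|w\|$ on $X_{s'}$. Note that $A\Psi=FS_tA$ has its range in $X_t$.

Next choose disjoint $\kappa$-copies $\Delta',\Delta''\subset\Lambda$ of $[1,s']$, lying beyond $t$ and beyond the exceptional indices of the stage. With $j=\theta_{\Delta'}-\theta_{\Delta''}$, we require

$$\|S_{\Delta'}\xi\|\le\delta\|\xi\|\ \text{ on }V+GX_{s'}+\Psi X_{s'},\qquad \|S_{s'}Aj\|\le\delta. \tag{9}$$

The first inequality holds for every sufficiently distant copy. For the second, take a sequence of disjoint distant copies $\Gamma$. The operators $S_{s'}A\theta_\Gamma$ form a bounded sequence in a finite dimensional space, so two of them are within $\delta$ of each other.

By (H2) and these choices, we have the exact relations

$$S_\Delta Aj=0,\qquad S_{\Delta'}A=0\ \text{ on }V+\Psi X_{s'}+(G+j)X_{s'}. \tag{10}$$

Let $\Delta'_r$ consist of the first $r$ elements of $\Delta'$, and $L_q$ of the first $q$ elements of $[1,s']\setminus J$. Put

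$$J_{r,q}=J\cup L_q\cup\Delta'_r,\qquad V_{r,q}=V+\Psi X_{L_q}+(G+j)X_r,$$

where $(r,q)$ runs through

$$(0,0),\ (1,0),\ \dots,\ (s',0),\ (s',1),\ \dots,\ (s',s'-|J|).$$

The sets $L_q$ and $J\cup L_q$ are unions of at most two intervals.

*Step 3. Verification of* (a). Let $\xi=v+\Psi w+(G+j)x$, with $v\in V$, $w\in X_{L_q}$ and $x\in X_r$. Put $\zeta=S_{J_{r,q}}\xi$ and $\sigma=\|v\|+\|w\|+\|x\|$. Then

$$
\begin{aligned}
S_{\Delta'_r}\zeta&=\theta_{\Delta'}x+O(\delta\sigma),\\
S_J\zeta&=S_Jv+S_JGx+O(\delta\sigma),\\
S_{L_q}\zeta&=w+S_{L_q}(v+Gx)+O(\delta\sigma).
\end{aligned} \tag{11}
$$

These relations bound $x$, $v$ and $w$ in turn; for $v$ we use (a) for $(J,V)$. We obtain $\sigma\le c(\|\zeta\|+\delta\sigma)$. For small $\delta$ this yields

$$\sigma\le c_1\|\zeta\|. \tag{12}$$

So the sum defining $V_{r,q}$ is direct, its dimension is $|J_{r,q}|$, and (a) holds.

*Step 4. Verification of* (b). First let $q=0$, and take $J^\circ=[1,s]\cup(\Delta\cap[1,r])$. By (10),

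$$S_{J_{r,0}}A\xi=S_JAv+S_JFx+S_sAjx\in FX_{J^\circ}.$$

Let $T$ be the right inverse belonging to the stage $(J,V)$. For $z\in FX_{J^\circ}$ write $z_1=S_sz$ and $z_2=z-z_1\in FX_r$. Then

$$z\longmapsto T(z_1-S_sAjz_2)+(G+j)z_2$$

is a right inverse with values in $V_{r,0}$, and its norm is bounded in terms of $\kappa$.

Now let $r=s'$, and take $J^\circ=J\cup L_q$. By (10), $S_{J_{s',q}}A\xi=S_{J^\circ}A\xi\in FX_{J^\circ}$. For $z\in FX_{J^\circ}$,

$$S_{J^\circ}A(G+j)z=z+S_{J^\circ}Ajz.$$

By (9), $\|S_{J^\circ}Aj\|\le\kappa\delta\le\frac12$ for small $\delta$. The Neumann series gives a right inverse of norm at most $2\|G+j\|\le6\kappa$.

*Step 5. The last pair is a stage.* Denote it by $(J',V')$, so that $J'=[1,s']\cup\Delta'$. Step 4 gives (b) with $J^\circ=[1,s']$ and constant $6\kappa$. As in (10), $e_l^*A$ vanishes on $V'$ for every $l\in\Lambda$ beyond $t$ and the old exceptional indices.

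It remains to improve the constant in (a). Put $y=v+\Psi w$. Then

$$y-S_{s'}y=O(\delta\sigma),\qquad S_{s'}\zeta=S_{s'}y+S_{s'}Gx.$$

Together with the first line of (11), this gives

$$\|x\|\le\kappa^2\|\zeta\|+O(\delta\sigma),\qquad \|y\|\le\kappa\|\zeta\|+\kappa^2\|x\|+O(\delta\sigma).$$

Hence $\|\xi\|\le\|y\|+3\kappa\|x\|\le5\kappa^4\|\zeta\|+O(\delta\sigma)$. By (12), this is at most $6\kappa^4\|\zeta\|$ for small $\delta$.

Moreover, $V'$ nearly contains $X_{s'}$. Given $z\in X_{s'}$, let $v=(S_J|_V)^{-1}S_Jz$ and $w=z-S_{s'}v$. Then $S_Jw=0$, so $v+\Psi w\in V'$, and $z-v-\Psi w=O(\delta\|z\|)$.

*Step 6. The basis.* Repeat the construction with $\delta\to0$. We obtain increasing $c$-good pairs $(J_n,V_n)$ with $\dim V_n=n$ and with $\bigcup V_n$ dense. Put

$$\Phi_n=(S_{J_n}|_{V_n})^{-1},\qquad P_n=\Phi_nS_{J_n}.$$

The projections $P_n$ are uniformly bounded. Their ranges increase and their null spaces decrease, so they come from a basis.

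By (b), $R(A_n)=\Phi_nFX_{J_n^\circ}$. With $T_n$ the right inverse in (b), define on $V_n$

$$F_n=\Phi_nFS_{J_n^\circ},\qquad B_n=T_nFS_{J_n^\circ}.$$

These operators are uniformly bounded in $n$. Since $S_{J_n^\circ}\Phi_n=S_{J_n^\circ}$ on $X_{J_n}$, the operator $F_n$ is a projection onto $R(A_n)$. Also $A_nB_n=F_n$ and $F_nP_n=\Phi_nS_{J_n^\circ}F$. This proves (4). □

## 5. The Nonsingular Case

The matrices produced by Theorem 2 may be singular even when $A$ is invertible. A second construction avoids this. It borders a section of $A$ with a section of $A^{-1}$, in the spirit of Whitehead's lemma on $A\oplus A^{-1}$.

**THEOREM 3.** (*Existence of a basis with invertible sections.*) *Let $A\in l_b(X)$ be invertible. Suppose there are a basis $(e_i)$ and a constant $\kappa$ such that:*

(H4) *for every $s$ there are, arbitrarily far out, disjoint $\kappa$-copies $\Delta,\Gamma$ of $[1,s]$ with $A\theta_\Delta=\theta_\Gamma$.*

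*Then $X$ has a basis in which all the operators* (3) *are invertible and $\sup_n\|A_n^{-1}\|<\infty$.*

*Proof.* Here $G=A^{-1}$. Enlarge $\kappa\ge1$ so that it bounds $\|A\|$, $\|G\|$ and $\|S_J\|$ for every union $J$ of at most two intervals. Call a finite rank projection $P$ *$c$-stable* if $\|P\|\le c$ and $PA|_{R(P)}$ has an inverse of norm at most $c$.

*Step 1. Rank increments of two suffice.* Let $P\le P'$ be $c$-stable, with $W=R(P'-P)$ two dimensional. Write $P'A|_{R(P')}$ as a block matrix on $R(P)\oplus W$, and let $\Sigma\in l_b(W)$ be the Schur complement of its first block. Since $\Sigma^{-1}$ is a corner of the inverse matrix, $\|\Sigma^{-1}\|\le2c^2$.

Take an Auerbach basis $y_1,y_2$ of $W$, with dual functionals $f_1,f_2$. Then

$$|f_1(\Sigma y_1)|+|f_2(\Sigma y_1)|\ge1/(2c^2).$$

So one of $f=f_1$ and $f=f_1+f_2$ satisfies $|f(\Sigma y_1)|\ge1/(6c^2)$, and in both cases $f(y_1)=1$. The projection

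$$P''\xi=P\xi+f((P'-P)\xi)\,y_1$$

lies between $P$ and $P'$, and its Schur complement is the scalar $f(\Sigma y_1)$. Thus $P''$ is stable with a constant depending only on $c$ and $\kappa$.

It is therefore enough to find an increasing chain of uniformly stable projections which starts at $0$, has rank increments of two, and has dense union of ranges.

*Step 2. Bordered sections.* Let $0<\eta<1$; it will be fixed in terms of $\kappa$. Given a level $s$, choose $t\ge s$ and copies $\Delta,\Gamma$ as in (H4), both beyond $t$. For $x,z\in X_s$ and $\xi\in X$ define

$$
\begin{aligned}
u(x,z)&=x+S_tGz+\theta_\Delta z,\\
w_1\xi&=S_s\xi,\\
w_2\xi&=\theta_\Delta^{-1}S_\Delta\xi+\eta S_sG\,(S_t\xi-\theta_\Gamma^{-1}S_\Gamma\xi).
\end{aligned}
$$

The norms of $u$ and $w=(w_1,w_2)$ are bounded in terms of $\kappa$. On $X_s\oplus X_s$,

$$wu=\begin{pmatrix}I&S_sG\\0&I\end{pmatrix}+O(\eta),\qquad wAu=\begin{pmatrix}S_sA&I\\ \eta I&0\end{pmatrix}+\mathcal E. \tag{13}$$

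The error $\mathcal E$ can be made as small as we please by taking first $t$ large and then $\Delta,\Gamma$ distant. Indeed, $Au(x,z)=Ax+AS_tGz+\theta_\Gamma z$. Up to arbitrarily small errors, therefore,

$$S_tAu(x,z)=Ax+z,\qquad S_\Delta Au(x,z)=0,\qquad S_\Gamma Au(x,z)=\theta_\Gamma z.$$

Let $Q'\le Q$ be projections on $X_s$ of norm at most $M$. Let $\tilde u$ be the restriction of $u$ to $R(Q)\oplus R(Q')$, and let $\tilde w=(Qw_1,Q'w_2)$. By (13), there are $\eta_0(M)>0$ and $\phi(M)$, depending only on $M$ and $\kappa$, with the following property. For every $\eta\le\eta_0(M)$, the operator $\tilde w\tilde u$ is invertible, and

$$\Pi(Q,Q')=\tilde u(\tilde w\tilde u)^{-1}\tilde w$$

is a projection of norm at most $\phi(M)$.

Its range is $R(\tilde u)$ and its null space is $N(\tilde w)$. Hence it increases with $(Q,Q')$. Its rank is $\operatorname{rank}Q+\operatorname{rank}Q'$, and $\Pi(Q,0)=QS_s$.

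Suppose in addition that

$$(Q-Q')S_sA|_{R(Q-Q')}\ \text{ has an inverse of norm at most }M'. \tag{14}$$

With $\mathcal E$ omitted, the equation $\tilde wA\tilde u(x,z)=(g,h)$ reads

$$QS_sAx+z=g,\qquad \eta Q'x=h.$$

The second equation determines $Q'x$. Applying $Q-Q'$ to the first determines $(Q-Q')x$, by (14). The first equation then determines $z$.

So if $\mathcal E$ is small enough in terms of $M,M',\eta,\kappa$, the inverse of $\tilde wA\tilde u$ is bounded in terms of the same numbers. The compression of $A$ by $\Pi(Q,Q')$ is inverted by $\tilde u(\tilde wA\tilde u)^{-1}\tilde w$. Thus $\Pi(Q,Q')$ is stable, with a constant depending only on $M,M',\eta,\kappa$.

*Step 3. The chain.* At level $s$ put $\Pi_r=\Pi(S_r,S_r)$ for $0\le r\le s$. These projections increase, have rank $2r$, and have norm at most $\phi(\kappa)$. Condition (14) is vacuous for them, so they are $c_1$-stable with $c_1=c_1(\kappa,\eta)$. Also $X_s\subset R(\Pi_s)$.

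Take $s'$ beyond $\Delta\cup\Gamma$. Then $\Pi_r=S_{s'}\Pi_rS_{s'}$, so we may regard the $\Pi_r$ as projections on $X_{s'}$. For $J=[1,s]\cup\Delta$,

$$S_Ju(x,z)=x+S_sGz+\theta_\Delta z.$$

Hence $S_J$ maps $R(\Pi_s)$ isomorphically onto $X_J$, with inverse bounded in terms of $\kappa$. The operator $\rho=I-(S_J|_{R(\Pi_s)})^{-1}S_J$ projects $X_{s'}$ onto $X_{[1,s']\setminus J}$ along $R(\Pi_s)$.

Let $L_q$ consist of the first $q$ elements of $[1,s']\setminus J$, and put

$$H_q=(I-\Pi_s)S_{L_q}\rho,\qquad 0\le q\le s'-2s.$$

Since $\rho\Pi_s=0$ and $\rho S_{L_q}=S_{L_q}$, these are projections on $X_{s'}$. They increase from $0$ to $I-\Pi_s$ in steps of rank one, and $H_q\Pi_s=\Pi_sH_q=0$.

The projections $H_q$, $\Pi_s+H_q$ and $I-\Pi_r$ have norms at most some $M\ge\kappa$ which depends on $\kappa$ and not on $\eta$. We now fix $\eta\le\min\{\eta_0(\kappa),\eta_0(M)\}$. At every level we take $\mathcal E$ small enough for this $M$ and for $M'=c_1$.

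Carry out Step 2 at level $s'$, and denote the resulting projections by $\Pi'(\cdot,\cdot)$. Consider

$$\Pi'(\Pi_s+H_q,\,H_q)\quad(q=0,\dots,s'-2s),$$

followed by

$$\Pi'(I,\,I-\Pi_r)\quad(r=s-1,\dots,0).$$

This chain increases in steps of rank two from $\Pi'(\Pi_s,0)=\Pi_s$ to $\Pi'(I,I)$. In each term, $Q-Q'$ is one of the $\Pi_r$, so (14) holds with $M'=c_1$. All terms are therefore stable, with a constant independent of the level.

The last term plays the same role at level $s'$ as $\Pi_s$ does at level $s$, with the same constant $c_1$. Starting from $s=1$ and iterating gives the chain required in Step 1. □

## 6. Galerkin's Method in the Classical Spaces

In Lemmas 1–3, $X$ is one of

$$\ell_p,\quad L_p[0,1]\quad(1\le p<\infty),\qquad c_0,\quad C(\Omega),$$

where $\Omega$ is an infinite compact metric space. We put $Z=\ell_p$ in the first two cases and $Z=c_0$ in the last two.

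An operator $T\in l_b(X)$ is *large* if $vTu=I_Z$ for some $u\in l_b(Z,X)$ and $v\in l_b(X,Z)$. The identity of $X$ is large. If a product is large, so is each factor.

We use the following classical facts, which hold over either field.

(F1) Every complemented subspace of $X$ has a basis [16], [15].

(F2) Every infinite dimensional complemented subspace of $Z$ is isomorphic to $Z$ [19].

(F3) A noncompact operator on $\ell_p$ or $c_0$ is large [22, Chapter 5]. An operator on $L_1[0,1]$ or $C(\Omega)$ that is not weakly compact is large ([20], with Sobczyk's theorem [1] for $C(\Omega)$).

(F4) If $\Omega$ is uncountable, then $C(\Omega)$ is isomorphic to the space of continuous functions on the Cantor set (Milutin's theorem [1]).

(F5) Weakly compact operators on $L_1[0,1]$ and $C(\Omega)$ map weakly null sequences to norm null sequences. For a probability measure $\nu$, relatively weakly compact subsets of $L_1(\nu)$ are uniformly integrable. Every relatively weakly compact subset of $C(\Omega)^*$ lies in some such $L_1(\nu)$ [10].

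The first two lemmas supply the subspaces needed for (H2) and (H4). They are variants of structure results from the theory of commutators; compare Brown and Pearcy [4] and Dosev and Johnson [7]. We write $T\equiv T'$ when $T-T'$ is compact.

**LEMMA 1.** *Given $T_1,\dots,T_m\in l_b(Z)$, there are $\alpha,\beta\in l_b(Z)$ and scalars $\lambda_i$ such that $\beta\alpha=I$ and $\beta T_i\alpha\equiv\lambda_iI$ for every $i$.*

*Proof.* Let $d_n$ be the unit vectors. Choose $n_1<n_2<\cdots$ such that each sequence $(T_id_{n_k})_k$ converges coordinatewise. Put $x_k=d_{n_{2k}}-d_{n_{2k-1}}$ and $f_k=d^*_{n_{2k}}$.

Then $f_l(T_ix_k)\to0$ when either of $k,l$ tends to infinity with the other fixed. Passing to a subsequence of the pairs $(x_k,f_k)$, we may assume that

$$\sum_{k\ne l}|f_l(T_ix_k)|<\infty,\qquad f_k(T_ix_k)\to\lambda_i.$$

Define $\alpha d_k=x_k$ and $\beta y=(f_k(y))_k$. □

Let $\tau_m$ and $\tau_m'$ be the forward and backward shifts by $m$ places in $Z$. Then $\tau_m'\tau_m=I$, and $\|\tau_m'K\tau_m\|\to0$ for compact $K$. We refer to the replacement of $T$ by $\tau'_mT\tau_m$ as *passing to a tail*.

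It follows that if $T_1+T_2$ is large, then $T_1$ or $T_2$ is large. Indeed, if $v(T_1+T_2)u=I$, apply Lemma 1 to $vT_1u$ and $vT_2u$. The two scalars have sum $1$, so one is nonzero. The corresponding operator becomes invertible on passing to a tail.

**LEMMA 2.** *Let $A\in l_b(X)$ be regular, and let $A-\lambda I$ be large for every $\lambda\ne0$. Then there are $u\in l_b(Z,X)$, $v\in l_b(X,Z)$ and $\epsilon\in\{0,1\}$ such that*

$$vu=I,\qquad vAu=0,\qquad Fu=\epsilon u,\qquad vF=\epsilon v. \tag{15}$$

*If $A$ is invertible, there is also $v'\in l_b(X,Z)$ with $v'u=0$ and $v'Au=I$.*

*Proof.* If $I-F$ is large, say $v_0(I-F)u_0=I$, take $u=(I-F)u_0$, $v=v_0(I-F)$ and $\epsilon=0$.

Suppose that $I-F$ is not large, as happens when $A$ is invertible. Then $F=AG$ is large, and so is $A$. For every scalar $\lambda$, therefore, $A-\lambda I$ is large and $(A-\lambda I)(I-F)$ is not. Hence

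$$(A-\lambda I)F=F(A-\lambda I)F$$

is large.

Choose $u_1,v_1$ with $v_1u_1=I$, $Fu_1=u_1$ and $v_1F=v_1$. By Lemma 1 we may assume that $v_1Au_1\equiv\lambda I$ for some $\lambda$. For this $\lambda$, choose $u_2,v_2$ with

$$v_2(A-\lambda I)u_2=I,\qquad Fu_2=u_2,\qquad v_2F=v_2.$$

Apply Lemma 1 to the eight operators $v_iu_k$ and $v_iAu_k$, and replace $u_k,v_i$ by $u_k\alpha,\beta v_i$. The preceding relations persist, and all eight operators become scalar modulo compact operators. Say $v_2u_2\equiv\mu I$.

Now restrict $u_1,v_1$ to the odd coordinates of $Z$ and $u_2,v_2$ to the even coordinates, identifying each half with $Z$. The operators with $i\ne k$ become compact. For $u=u_1+u_2$ we obtain

$$\Phi=\begin{pmatrix}v_1u&v_1Au\\v_2u&v_2Au\end{pmatrix}\equiv\begin{pmatrix}I&\lambda I\\ \mu I&(1+\lambda\mu)I\end{pmatrix}.$$

The scalar matrix has determinant $1$. After passing to a tail, $\Phi$ is therefore invertible. Define

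$$\binom{v}{v'}=\Phi^{-1}\binom{v_1}{v_2}.$$

All the stated relations then hold, with $\epsilon=1$. □

**LEMMA 3.** *Let $X=X_0\oplus u_1Z\oplus\dots\oplus u_mZ$, where the $u_i$ are isomorphic embeddings and $X_0$ is closed and has an infinite basis $(x_k)$. Then $X$ has a basis consisting of the $x_k$ and of vectors from the spaces $u_iZ$, with the following property for some $\kappa$. For every $s$ there are, arbitrarily far out, $\kappa$-copies $\Delta_1,\dots,\Delta_m$ of $[1,s]$ such that $X_{\Delta_i}\subset u_iZ$ and $u_i^{-1}\theta_{\Delta_i}$ does not depend on $i$.*

*Proof.* In this proof, direct sums and powers carry the $\ell_p$ norm if $Z=\ell_p$, and the $c_0$ norm if $Z=c_0$. Define

$$W_1=\operatorname{span}\{x_1\},\qquad W_{k+1}=\operatorname{span}\{x_1,\dots,x_{k+1}\}\oplus W_1^m\oplus\dots\oplus W_k^m.$$

Then $W_k$ is isometrically contained in $W_{k+1}$, as the part that omits $x_{k+1}$ and the last summand. Order the basis of $W_{k+1}$ by listing first the basis of this part, then the bases of the $m$ new copies of $W_k$, and finally $x_{k+1}$.

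A partial sum projection acts on each summand as zero or as a partial sum projection. By induction, the basis constant of every $W_k$ is at most that of $(x_k)$. The union of these bases is therefore a basis of

$$X_0\oplus W^m,\qquad\text{where } W=W_1\oplus W_2\oplus\cdots.$$

We claim that $W$ is isomorphic to $Z$. By induction, $W$ is a direct sum of spaces $Y_k=\operatorname{span}\{x_1,\dots,x_k\}$, with repetitions. These are the ranges of uniformly bounded projections $\pi_k$ on $X$.

For each $k$ there is a norm one projection $P$ on $X$ which is as close to the identity on $Y_k$ as we please, and whose range is isometric to a finite dimensional coordinate subspace of $Z$. One takes a coordinate projection, a conditional expectation, or interpolation by a peaked partition of unity. We may then assume that $\pi_kP|_{Y_k}$ has an inverse of norm at most $2$.

Thus the identities of the $Y_k$ factor through $Z$ with uniform bounds. Taking direct sums, the identity of $W$ factors through $Z$. By (F2), there is an isomorphism $\psi:W\to Z$.

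Transfer the basis to $X$ by the isomorphism

$$(x,y_1,\dots,y_m)\mapsto x+\sum_iu_i\psi y_i.$$

For large $k$, let $\Delta_i$ index the first $s$ vectors of the $i$th new copy of $W_k$. These intervals have the required properties. □

The remaining operators are perturbations of a multiple of the identity. The stability argument for them is of the kind familiar from collectively compact approximation [2].

**PROPOSITION 2.** *Let $A=\lambda I+K$ with $\lambda\ne0$. Suppose either that $X$ is any infinite dimensional space with a basis and $K$ is compact, or that $X$ is $L_1[0,1]$ or $C(\Omega)$ and $K$ is weakly compact. Then $A$ has a Galerkin basis. If $A$ is invertible, its sections in this basis have uniformly bounded inverses for large $n$.*

*Proof.* We may take $\lambda=1$. The operator $K^2$ is compact, by (F5) in the second case. Hence $A$ is Fredholm of index zero. Choose $L=(I-F)L(I-E)$ mapping $N(A)$ isomorphically onto $R(A)^c$. Then $\hat A=A+L$ is invertible and $A=F\hat A$.

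We first choose a basis, with partial sum projections $S_n$, and a subspace $\mathcal Y\subset X^*$ that separates points. Let $\mathcal K$ denote the left ideal of compact (in the second case, weakly compact) operators $T$ with $T^*X^*\subset\mathcal Y$. We shall arrange that $K$, $L$ and $I-F$ belong to $\mathcal K$, and that

$$\|T(I-S_n)T'\|\to0\qquad(T,T'\in\mathcal K). \tag{16}$$

In the compact case, take any basis and $\mathcal Y=X^*$.

For $L_1[0,1]$, take the Haar basis and $\mathcal Y=X^*$. Let $(x_n)$ be bounded and $g\in L_\infty$. Then

$$\langle(I-S_n)T'x_n,g\rangle=\langle T'x_n,g-S_ng\rangle\to0,$$

because $(T'x_n)$ is uniformly integrable, while $g-S_ng$ is uniformly bounded and tends to zero in measure. Now (F5) gives (16).

For $C(\Omega)$, we may assume by (F4) that $\Omega$ is totally disconnected. By (F5), there is a probability measure $\nu$ of full support such that $\mathcal Y=L_1(\nu)$ contains the ranges of $K^*$, $L^*$ and $(I-F)^*$. Take clopen partitions of $\Omega$ whose mesh tends to zero, starting from the trivial one and splitting one cell at each step. Let $S_n$ be the corresponding conditional expectations with respect to $\nu$. They are the partial sum projections of a basis.

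If $(x_n)$ is bounded, every subsequence of $(T'x_n)$ has a further subsequence that converges weakly, hence boundedly and pointwise, hence in $L_1(\nu)$. The $S_n$ are contractions on $L_1(\nu)$, so $(I-S_n)T'x_n\to0$ in $L_1(\nu)$. This sequence is also uniformly bounded. Since $T^*$ maps the unit ball to a uniformly integrable subset of $L_1(\nu)$, (16) follows.

We now adapt the basis to $F$. Let $m=\operatorname{rank}(I-F)$. Since $\mathcal Y$ separates points, elementary linear algebra gives a finite rank projection $\Pi\in\mathcal K$ with $S_m\le\Pi$ and $I-F\le\Pi$. On $R(\Pi)$ the projections $S_m$ and $I-F$ have equal rank, so they are similar. Extending the similarity by the identity on $N(\Pi)$, we obtain an invertible $U$ with

$$U-I\in\mathcal K,\qquad US_mU^{-1}=I-F.$$

The projections $P_n=US_nU^{-1}$ come from a basis and commute with $F$ for $n\ge m$. They satisfy (16), because $TU$ and $U^{-1}T'$ belong to $\mathcal K$.

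Both $\hat A-I$ and $\hat A^{-1}-I$ belong to $\mathcal K$. On $V_n$,

$$P_n\hat A^{-1}P_n\hat A=I-P_n(\hat A^{-1}-I)(I-P_n)(\hat A-I).$$

The last term tends to zero in norm. Thus $\hat A_n=P_n\hat A|_{V_n}$ has a uniformly bounded inverse for large $n$. Since $A_n=F\hat A_n$, conditions (4) hold with $B_n=\hat A_n^{-1}$ and $F_n=F|_{V_n}$. If $A$ is invertible, then $\hat A=A$. □

We can now state the principal result.

**THEOREM 4.** (*Convergence of Galerkin's method for every regular operator.*) *Let $X$ be a real or complex Banach space isomorphic to $\ell_p$ $(1\le p<\infty)$, $c_0$, $L_1[0,1]$, or $C(\Omega)$ with $\Omega$ an infinite compact metric space. Let $A\in l_b(X)$ be regular, and let $A^+$ be any of its generalized inverses.*

(a) *There is a basis of $X$ in which the Galerkin operators* (3) *have, for large $n$, uniformly bounded generalized inverses satisfying*

$$\|A^+b-A_n^+P_nb\|\le c\,[\operatorname{dist}(A^+b,V_n)+\operatorname{dist}(AA^+b,V_n)]$$

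*for every $b\in X$, with $c$ independent of $n$ and $b$. In particular, $A_n^+P_nb\to A^+b$.*

(b) *If $A$ is invertible, the basis can be chosen so that, for large $n$, the operator $A_n$ is invertible and*

$$\|A^{-1}b-A_n^{-1}P_nb\|\le c\operatorname{dist}(A^{-1}b,V_n).$$

*Both conclusions also hold for a regular operator on $L_p[0,1]$, $1<p<\infty$, provided that for each $\lambda\ne0$ the operator $A-\lambda I$ is compact or large.*

*Proof.* The assertions are invariant under isomorphisms, so let $X$ be one of the listed spaces. If some $A-\lambda I$ with $\lambda\ne0$ is not large, then Proposition 2 applies, by (F3) or by the hypothesis for $L_p$.

Otherwise take $u,v$ from Lemma 2, and also $v'$ when $A$ is invertible. Restrict these maps to the even coordinates of $Z$. Their relations persist, and the spaces $X_0$ below are then infinite dimensional.

By (15), $X=X_0\oplus uZ$, where $X_0=N(v)$ is invariant under $F$. By (F1), both $FX_0$ and $(I-F)X_0$ have bases. Interlace them and apply Lemma 3 with $m=1$. Let $\Lambda$ index the basis vectors in $uZ$.

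Condition (H1) holds because $Fu=\epsilon u$. Condition (H2) holds because $AuZ\subset X_0$. Condition (H3) comes from Lemma 3. Theorem 2 therefore gives a Galerkin basis. In both cases, (a) now follows from Corollary 2.

If $A$ is invertible and Lemma 2 applies, use instead

$$X=X_0\oplus uZ\oplus AuZ,\qquad X_0=N(v)\cap N(v').$$

By (F1), $X_0$ has a basis. Lemma 3, with $u_1=u$ and $u_2=Au$, gives (H4), so Theorem 3 applies. In both cases, therefore, the operators $A_n^{-1}P_nA$ are uniformly bounded projections onto $V_n$ for large $n$. This proves (b). □

**COROLLARY 3.** *Let $A$ be a regular operator on $\ell_p$, $1<p<\infty$, or on a separable infinite dimensional Hilbert space. There is a basis in which, for every $b$, the least norm minimizers of $\|A_nx-P_nb\|$ converge to the least norm minimizer of $\|Ax-b\|$. All norms here are those of the original space.*

*Proof.* Combine Theorem 4 and Proposition 1. □

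*Remark 1.* The Galerkin method of [23, Section 6] cannot be applied, in any basis, to a Fredholm operator of positive index. It requires $A=M+N$ with $N$ compact and $M^+V_n\subset V_n$ for large $n$, and $T=M^+$ would then have negative index.

But if $TV_n\subset V_n$, the codimension of $TV_n$ in $V_n$ is at most $\dim N(T)$. The image of $V_n$ in $X/R(T)$ therefore has dimension at most $\dim N(T)$. By density, $\operatorname{codim}R(T)\le\dim N(T)$, a contradiction. Theorem 4 allows every index, as well as infinite dimensional null spaces and cokernels.

*Remark 2.* Some restriction on $X$ is needed. If $A_n^+P_n\to A^+$ strongly, then the operators $AA_n^+P_n$ restrict to finite rank projections on $R(A)$ that tend strongly to the identity.

An example of Read, reported in [6] and [3], is a separable space with the bounded approximation property that has no such sequence of projections. By [15] or [21], it is isomorphic to the range of a projection $A$ on a space with a basis. This $A$ has no Galerkin basis.

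*Remark 3.* For $L_p[0,1]$ with $p\ne1,2$, one case is not settled here. It is that of $A=\lambda I+K$, where $\lambda\ne0$ and $K$ is neither compact nor large.
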